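# Bottlenecks Determine the Error of Generative Networks and Their Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Isoperimetric inequalities give lower bounds on the error of a Lipschitz generator on disconnected, multimodal or heavy-tailed data. We prove a converse. Suppose that a distribution on $\mathbb R^p$ has an atom, or has a density bounded below on one small piece of a manifold. Then the Lipschitz constant needed to reach error $\varepsilon$ is the one predicted by Cheeger's inequality, up to a factor $\sqrt{p\log(1/\varepsilon)}$ and constants that depend only on that piece. Nothing is assumed about the rest of the distribution, and the factor is sharp. We extend the result to ensembles of any size and compute their optimal error exponents on unions of intersecting manifolds. Finally, we show that the one assumption is needed. There is a connected planar distribution with no bottleneck on which every ensemble of fixed size has polynomially large error, for a topological reason.

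## 1 Introduction

Generative adversarial networks (GANs) [1] and variational autoencoders [2] produce samples by applying a continuous map to Gaussian noise. Luzi, Balestriero and Baraniuk [3] proved that such a map cannot reproduce disconnected data. They proposed an ensemble with one generator per class, and showed that it is optimal provided that each class can be generated exactly. This leaves the basic question open. Given a distribution, how well can $M$ generators with Lipschitz constant $L$ reproduce it, and which property of the data decides the answer?

Connectedness is too coarse to decide it. As an example, take data spread over two solid tetrahedra, and use one generator. If the tetrahedra are disjoint, the best error is of order $1/L$. We will see that, up to logarithms, it is $L^{-3/2}$ if they share a vertex and $L^{-2}$ if they share an edge. If they share a face, it is at most of order $e^{-cL^2}$.

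The known quantitative obstructions [4–7] are bottlenecks. The Gaussian measure has none, so a generator must waste samples wherever the data has one. We show that bottlenecks are essentially the only obstruction, as soon as the data is regular in one place. The proof uses convex duality to route all of the data out of that place along random paths. It then stores the paths in the cells of a partition of the latent space.

Our contributions are as follows.

- We bound the optimal error of one generator from above and below by a single isoperimetric quantity (Section 3.2). The bounds give the same exponent, with no smoothness, convexity or tail assumption.
- We show that the factor between the bounds is sharp, and that the upper bound fails for data that is regular nowhere (Section 3.3).
- We prove corresponding bounds for ensembles of any size, with classes in arbitrary relative position (Section 4.1). We then compute the rates for disconnected data and for unions of manifolds (Section 4.2).

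These results concern what generators can represent. We restrict neither the latent dimension nor the number of parameters, and we do not study training.

## 2 Background and Related Work

### 2.1 Generators, ensembles and their error

A generator is a Lipschitz map $G:\mathbb R^\ell\to\mathbb R^p$, where $\ell$ is any finite dimension. We write $P_G$ for the law of $G(z)$ with $z\sim\mathcal N(0,I_\ell)$. An $(M,L)$-ensemble is a mixture $\sum_{i=1}^M\pi_iP_{G_i}$ of $L$-Lipschitz generators. The data distribution is $P$, and $P[u]=\int u\,dP$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

For $s>0$, let $d_s(P,Q)$ be the infimum of $\Pr(|X-Y|>s)$ over couplings of $X\sim P$ and $Y\sim Q$. The optimal error is
$$
\mathcal E_M(L)=\lim_{s\downarrow0}\ \inf\{d_s(P,Q):Q\text{ is an }(M,L)\text{-ensemble}\}.
$$
This is the fraction of samples that must be wrong when arbitrarily small displacements are forgiven. The tolerance is needed because a ReLU network cannot place its samples exactly on a curved manifold.

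If $P$ has a Lebesgue density, then $\mathcal E_M(L)$ is the infimum of the total variation (TV) distance. To see this, add Gaussian noise of size $\sigma$ to each generator, multiply by $L/\sqrt{L^2+\sigma^2}$, and let $s\ll\sigma\to0$. Also, restricting to ReLU networks does not change $\mathcal E_M(L)$. Indeed, $L$-Lipschitz maps are locally uniform limits of piecewise affine $L$-Lipschitz maps, and these are ReLU networks [8].

### 2.2 What is known about Lipschitz generators

**Lower bounds.** Tanielian et al. [4] and Salmona et al. [5] used Gaussian isoperimetry to bound precision and TV error on multimodal data. Issenhuth et al. [6] brought in the multi-bubble theorem [9], and built generators of high precision for well-separated modes from simplicial partitions. Tam et al. [7] treat both valleys and heavy tails. Our isoperimetric lower bounds follow this line of argument. The main new content is the converse.

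**Lipschitz transport.** On the real line, isoperimetry and Lipschitz transport are linked through the monotone map [10]. In higher dimensions, Lipschitz maps from a Gaussian have been constructed under convexity or regularity conditions on the density [11–14]. These conditions exclude data whose classes are disjoint or only touch.

**Ensembles.** Several generators are used for disconnected data in [3, 15]. Brown et al. [16] give evidence that images lie on unions of manifolds of different dimensions.

**Tools.** Our isoperimetric quantity is a variant of the weak Poincaré inequalities of [17]. Lemma 2 is a flow–cut duality in the spirit of [18], proved with the occupation measures of optimal control [19]. Lemma 3 uses Dudley's chaining [20]. The partition by the largest Gaussian coordinate is the simplicial partition of [6, 9]. The proof of Theorem 3 borrows the use of random simplices from topological overlap arguments [21].

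## 3 Bottlenecks determine the error of a single generator

Proofs are in the supplementary material.

### 3.1 Data model

For $\Lambda>0$, let $\mathcal T_\Lambda$ be the set of $C^1$ functions $u:\mathbb R^p\to[0,1]$ with $|\nabla u|\le1/\Lambda$. Write $\operatorname{dev}_P(u)=\min_{a\in\mathbb R}P[|u-a|]$.

**Definition 1 (Bottleneck function).** The bottleneck function of $P$ is
$$
\beta_P(\Lambda)=\sup_{u\in\mathcal T_\Lambda}\Big(\operatorname{dev}_P(u)-\Lambda\,P[|\nabla u|]\Big).
$$

This function is nonnegative and nonincreasing. It is large when some $u$ separates two substantial parts of the data while changing only where the data has little mass. It vanishes at $\Lambda$ exactly when Cheeger's inequality $\operatorname{dev}_P(u)\le\Lambda P[|\nabla u|]$ holds. If it vanishes for some $\Lambda$, we say that $P$ has *no bottleneck*.

**Definition 2 (Patch).** A probability measure $\eta$ has *scale* $\lambda\ge0$ if it is the law of $H(U)$, where $U$ is uniform on $[0,1]^p$ and $H:[0,1]^p\to\mathbb R^p$ satisfies $|H(x)-H(y)|\le\lambda|x-y|_\infty$. It is a *patch* of $P$ with mass $m>0$ if $m\eta\le P$.

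The map $H$ may ignore coordinates. Hence $P$ has a patch if it has an atom, or if it dominates a multiple of volume on some open piece of a Lipschitz submanifold of any dimension. In particular, it suffices to have a density that is positive and continuous at one point.

### 3.2 The isoperimetric lower bound is nearly attained

**Theorem 1 (One generator).** *Let $P$ be a probability measure on $\mathbb R^p$.*

*i) For every $L>0$, we have $\mathcal E_1(L)\ge\frac12\beta_P(2L)$.*

*ii) Suppose that $P$ has a patch with mass $m$ and scale $\lambda$. Then for every positive $\Lambda\ge8\lambda$ and every $\varepsilon\in(0,\frac12]$,*
$$
\mathcal E_1\Big(\frac{C\Lambda}{m}\sqrt{p\log(1/\varepsilon)}\Big)\le\frac{\beta_P(\Lambda)}m+\varepsilon .
$$

Thus an optimization over all generators, in all latent dimensions, reduces to one over scalar test functions on the data space.

**Corollary 1.** *Suppose that $P$ has a patch, and let $a\ge0$. Then $\mathcal E_1(L)=L^{-a+o(1)}$ if and only if $\beta_P(\Lambda)=\Lambda^{-a+o(1)}$. If $P$ has no bottleneck, then $\mathcal E_1(L)\le2e^{-cL^2}$ for some $c=c(P)>0$.*

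The generator in Theorem 1 works as follows. Duality provides a random path that starts in the patch, has bounded speed, and is distributed almost like $P$ at an independent exponential time. The largest of $N$ latent coordinates selects one of $N$ coarse paths. Its lead over the second largest is exponential after a change of variable, and it tells the generator how far to travel. At a tie the generator is back in the patch, so it never has to cross directly from one coarse path to another. We show that $N=\varepsilon^{-O(p)}$ coarse paths suffice, and that the selection costs a factor $\sqrt{\log N}$.

### 3.3 Neither the logarithm nor the patch can be removed

**Theorem 2 (The factor is sharp).** *For all $p\ge2$ and $0<\varepsilon\le1/16$, there is a distribution $P$ on the unit ball of $\mathbb R^p$ with the following properties. It has a patch with mass $1/2$ and scale $0$, it has $\beta_P(1)=0$, and $\mathcal E_1(L)\le\varepsilon$ implies $L\ge c\sqrt{p\log(1/\varepsilon)}$.*

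**Theorem 3 (A topological obstruction).** *There is a compact connected set $\mathcal X\subset\mathbb R^2$ of positive area whose uniform distribution has no bottleneck, but satisfies $\mathcal E_M(L)\ge L^{-4-o(1)}$ for every fixed $M$.*

The set $\mathcal X$ is a Sierpiński carpet. It shows that the assumption in [3] that each connected class can be generated exactly may fail even when the class has no bottleneck, and that no finite ensemble repairs this.

A single patch does repair it. Mix the carpet with any positive amount of the uniform distribution on a small disc that meets it in positive area. Both measures satisfy Cheeger's inequality and they overlap, so the mixture satisfies it too. By Corollary 1 the error drops to $2e^{-cL^2}$, although the holes outside the disc are still there.

## 4 Ensembles of generators

### 4.1 Optimal ensembles cluster the classes

Let $P=\sum_{k=1}^Kw_kP_k$ be a mixture of classes, with $w=\min_kw_k>0$. The classes may be disjoint, touch or overlap.

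**Definition 3 (Separation of classes).** Put
$$
b_{jk}(\Lambda)=\sup_{u\in\mathcal T_\Lambda}\Big(P_j[u]-P_k[u]-\Lambda P[|\nabla u|]\Big),
\qquad
r_M(\Lambda)=\max_{|S|=M+1}\ \min_{j\ne k\in S}b_{jk}(\Lambda),
$$
where $S\subset\{1,\dots,K\}$. Set $r_M=0$ if $M\ge K$. Also put $B(\Lambda)=\max_k\beta_{P_k}(\Lambda)$.

Replacing $u$ by $1-u$ shows that $b_{jk}=b_{kj}$. The number $r_M$ measures how well some $M+1$ classes are separated from one another. The number $B$ measures bottlenecks inside the classes.

**Theorem 4 (Ensembles).** *Let $M\ge1$.*

*i) For every $L>0$,*
$$
\mathcal E_M(L)\ge\frac w{4M}\,r_M\Big(\frac{8ML}w\Big)-B(L).
$$

*ii) Suppose that for each $k$ there is a measure $\eta_k$ of scale $\lambda$ with $m\eta_k\le w_kP_k$, where $m>0$. Then for every positive $\Lambda\ge8\lambda$ and every $\varepsilon\in(0,\frac12]$,*
$$
\mathcal E_M\Big(\frac{C\Lambda}m\sqrt{p\log(1/\varepsilon)}\Big)\le r_M(\Lambda)+\frac{B(\Lambda)}m+\varepsilon .
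$$

If no class has a bottleneck of its own, then $B$ eventually vanishes, and $r_M$ determines the error exponent of $M$ generators. The lower bound allows an ensemble to divide the data in any way. The ensemble in the upper bound comes from greedy clustering. One picks classes that are mutually separated by more than $r_M(\Lambda)$ until no more can be added, and roots one generator in each.

### 4.2 Rates for disconnected data and unions of manifolds

The first rate is a sharp form of the impossibility theorem of [3]. It needs no patch, and it shows that disconnected data is the worst case among bounded distributions.

**Theorem 5 (Disconnected data).** *If $P$ is supported in a ball of radius $R$, then $\mathcal E_M(L)\le CR\sqrt p/L$. If, in addition, its support is a union of $K>M$ disjoint compact sets of positive mass, then $\mathcal E_M(L)=\Theta(1/L)$ as $L\to\infty$.*

We model a union of manifolds by a triangulation. Let $\sigma_1,\dots,\sigma_K$ be simplices, of any dimensions, in a finite geometric simplicial complex. Let $\Psi$ be a bi-Lipschitz embedding of the complex in $\mathbb R^p$. Let $P_k$ be the image under $\Psi$ of a probability density on $\sigma_k$ that is bounded above and away from zero. The *contact codimension* of two classes is
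$$
\kappa_{jk}=\max(\dim\sigma_j,\dim\sigma_k)-\dim(\sigma_j\cap\sigma_k),
$$
with $\kappa_{jk}=\infty$ if they are disjoint.

**Corollary 2 (Unions of manifolds).** *Let $\kappa\in\{1,2,\dots,\infty\}$ be least such that the graph on the classes with edges $\{jk:\kappa_{jk}\le\kappa\}$ has at most $M$ components. For large $L$, with constants depending on the data,*
$$
\begin{aligned}
\mathcal E_M(L)&\le2e^{-cL^2}&&\text{if }\kappa=1,\\
cL^{-\kappa/(\kappa-1)}\le\mathcal E_M(L)&\le C\big(\sqrt{\log L}/L\big)^{\kappa/(\kappa-1)}&&\text{if }1<\kappa<\infty,\\
c/L\le\mathcal E_M(L)&\le C/L&&\text{if }\kappa=\infty .
\end{aligned}
$$

So the smallest ensemble with superpolynomially small error has one generator for each group of classes joined in codimension at most one. This number can be much larger than the number of connected components. We do not determine whether the logarithm in the middle line is needed.

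---

# Supplementary Material

## A Proofs

We use three elementary properties of $d_s$. It is jointly convex. Changing one argument changes it by at most the TV distance. Finally, for continuous $\phi:\mathbb R^p\to[0,1]$,
$$
|P[\phi]-Q[\phi]|\le d_s(P,Q)+o(1)\qquad(s\to0)\tag{1}
$$
uniformly in $Q$. This holds because $\mathbb E\sup_{|y-X|\le s}|\phi(y)-\phi(X)|\to0$ for $X\sim P$.

### A.1 Lower bounds

The Gaussian $L^1$ Poincaré inequality [22] states that $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\,\mathbb E|\nabla f|$ for Lipschitz $f$. Taking $f=u\circ G$ with $G$ $L$-Lipschitz gives
$$
P_G\big[|u-P_G[u]|\big]\le2L\,P_G[|\nabla u|].\tag{2}
$$

**Proof of Theorem 1 i).** Let $u\in\mathcal T_{2L}$. Apply (2), and then (1) with $\phi=2L|\nabla u|$:
$$
\operatorname{dev}_P(u)\le P_G\big[|u-P_G[u]|\big]+d_s(P,P_G)+\frac s{2L}\le2L\,P[|\nabla u|]+2d_s(P,P_G)+o(1).
$$
Take the infimum over $G$, let $s\to0$, and take the supremum over $u$. ∎

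**Lemma 1.** *Among any $M+1$ classes there are two, $j\ne k$, such that for all $u\in\mathcal T_{2L}$,*
$$
|P_j[u]-P_k[u]|\le\frac{4M}w\Big(\sum_lw_l\operatorname{dev}_{P_l}(u)+L\,P[|\nabla u|]+\mathcal E_M(L)\Big).
$$

**Proof.** Along a sequence $s\to0$, choose $(M,L)$-ensembles $Q$ and couplings $(X,Y)$ of $P,Q$ with $\Pr(|X-Y|>s)\le\mathcal E_M(L)+o(1)$. Enlarge the probability space to carry the class label $J$ of $X$ and the generator label $I$ of $Y$.

Each class $j$ has a generator $i(j)$ with $\Pr(J=j,I=i(j))\ge w_j/M$. Two of the given classes $j,k$ share a generator $i$. Passing to a subsequence, we may assume that $j,k$ do not depend on $s$. Put $a=P_{G_i}[u]$, and integrate
$$
|P_j[u]-a|\le|P_j[u]-u(X)|+|u(X)-u(Y)|+|u(Y)-a|
$$
over the event $\{J=j,I=i\}$. By (2),
$$
\frac wM|P_j[u]-a|\le2w_j\operatorname{dev}_{P_j}(u)+\mathcal E_M(L)+2L\,Q[|\nabla u|]+o(1).
$$
By (1), $2LQ[|\nabla u|]\le2LP[|\nabla u|]+\mathcal E_M(L)+o(1)$. Add the same estimate for $k$ and let $s\to0$. ∎

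**Proof of Theorem 4 i).** We may assume $M<K$. For $u\in\mathcal T_{8ML/w}$, Definition 1 gives $\sum_lw_l\operatorname{dev}_{P_l}(u)\le LP[|\nabla u|]+B(L)$. So the pair in Lemma 1 satisfies
$$
b_{jk}(8ML/w)\le\frac{4M}w\big(\mathcal E_M(L)+B(L)\big).
$$
Every set of $M+1$ classes contains such a pair. ∎

### A.2 Routing the data out of the patches

Below, $\tau$ is an exponential variable with mean one, independent of everything else. For a random path $x:[0,\infty)\to\mathbb R^p$ and $t_0>0$, put
$$
Q_{x,t_0}=(1-e^{-t_0})\operatorname{law}(x(0))+e^{-t_0}\operatorname{law}(x(\tau)).
$$
This is the law at time $\tau$ of a particle that waits for time $t_0$ and then follows $x$.

**Lemma 2 (Routing).** *Let $\eta_1,\dots,\eta_M$ be patches of $P$ with mass $m$, let $\Lambda>0$, and put*
$$
D=\sup_{v\in\mathcal T_\Lambda}\Big(\min_k\eta_k[v]-P[v]-\Lambda P[|\nabla v|]\Big).
$$
*There are mixture weights $\pi_k$ and random $2\Lambda$-Lipschitz paths $x_k$, with $x_k(0)\sim\eta_k$, such that*
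$$
\operatorname{TV}\Big(P,\sum_k\pi_kQ_{x_k,m/2}\Big)\le D .
$$

**Proof.** The patches are supported in a compact set. The $2\Lambda$-Lipschitz paths that start in this set form a compact space under locally uniform convergence. Let $\mathcal K$ be the set of joint laws of a label $k$ and such a path $x$ for which $x(0)$ has conditional law $\eta_k$. It is convex and weakly compact.

Each element of $\mathcal K$ gives a mixture $Q$ as in the statement. For continuous $\phi:\mathbb R^p\to[0,1]$, the number $Q[\phi]$ is affine and continuous on $\mathcal K$. The minimax theorem [23] gives
$$
\min_{\mathcal K}\operatorname{TV}(P,Q)=\sup_\phi\,\min_{\mathcal K}\big(Q[\phi]-P[\phi]\big).\tag{3}
$$

Fix $\phi$ and define
$$
v(y)=\inf\Big\{\int_0^\infty e^{-t}\phi(x(t))\,dt:\ x(0)=y,\ x\text{ is }2\Lambda\text{-Lipschitz}\Big\}.
$$
The constant path shows that $0\le v\le\phi$. Put $\psi=\phi-v$. A path may first move straight from $y$ to $y'$ in time $t=|y-y'|/(2\Lambda)$, so
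$$
v(y)-v(y')\le(1-e^{-t})\Big(\max_{[y,y']}\phi-v(y')\Big).
$$
Hence $v$ is Lipschitz, $\psi$ is continuous, and $2\Lambda|\nabla v|\le\psi$ Lebesgue almost everywhere.

Let $v_n,\psi_n$ be mollifications of $v,\psi$ by the same kernels. Then $v_n\in\mathcal T_\Lambda$, and $2\Lambda|\nabla v_n|\le\psi_n$ everywhere. Also $v_n\to v$ and $\psi_n\to\psi$, pointwise and boundedly. The definition of $D$ therefore gives
$$
\min_k\eta_k[v]-P[v]-\tfrac12P[\psi]\le D.\tag{4}
$$

Nearly optimal paths can be chosen measurably in the starting point. Indeed, translates of a nearly optimal path are nearly optimal for nearby starting points, and finitely many such neighborhoods cover the patches. Let $q=1-e^{-m/2}$, so that $q\eta_k\le P/2$. Then
$$
\min_{\mathcal K}Q[\phi]\le\min_k\big(q\,\eta_k[\phi]+(1-q)\eta_k[v]\big)=\min_k\big(\eta_k[v]+q\,\eta_k[\psi]\big)\le\min_k\eta_k[v]+\tfrac12P[\psi].
$$
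Subtract $P[\phi]=P[v]+P[\psi]$, and apply (4) and (3). ∎

### A.3 Generating a distribution on a small set

In the next lemma, $d_s$ and Lipschitz constants refer to the given norm on the target.

**Lemma 3 (Chaining).** *Let $\mathcal C$ be a compact convex subset of a normed space, with diameter at most $R$. Let $A\ge1$. Suppose that for each $i\ge1$, $\mathcal C$ has a partition into at most $\exp(A2^i)$ Borel sets of diameter at most $R2^{-i}$. Then for every probability measure $\nu$ on $\mathcal C$, every $\theta\in(0,1)$ and every $s>0$, there is a map $S:\mathbb R^\ell\to\mathcal C$ with*
$$
\operatorname{Lip}(S)\le CR\sqrt A/\theta,\qquad d_s(\nu,P_S)\le\theta .
$$

**Proof.** We first describe a choice among $N\ge2$ options with positive probabilities $q_k$. Let $g\sim\mathcal N(0,I_N)$. The convex function
$$
h\mapsto\mathbb E\max_k(g_k+h_k)-\sum_kq_kh_k
$$
is coercive modulo constant vectors. At a minimizer $h$, the index $I=\arg\max_k(g_k+h_k)$ has law $q$.

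Let $\Delta$ be the gap between the two largest values of $g_k+h_k$. It is a $2$-Lipschitz function of $g$. Put $m_k=\max_{l\ne k}(g_l+h_l)-h_k$, which is independent of $g_k$. Then $\Pr(\Delta>t)=\sum_k\Pr(g_k>m_k+t)$. If $\varphi$ is the standard normal density, the density of $\Delta$ at $t>0$ is therefore
$$
\sum_k\mathbb E\varphi(m_k+t)=\sum_k\mathbb E\big[g_k\mathbf 1_{g_k>m_k+t}\big]\le\mathbb E\max_k|g_k|\le\sqrt{2\log(2N)}.\tag{5}
$$

Intersect the given partitions successively and discard null sets. This gives a tree with root $\mathcal C$ at level $0$. Stop at a level $n$ with $R2^{-n}\le s$. Choose a point $y_W$ in each node $W$, and set $S_W\equiv y_W$ at the leaves.

Let $W$ be a node at level $i-1$, with children $W_1,\dots,W_N$. If $N=1$, set $S_W=S_{W_1}$. Otherwise make the choice above with $q_k=\nu(W_k\mid W)$, using fresh latent coordinates, and set
$$
\theta_i=\frac{\theta\,2^{-i/4}}6,\qquad\chi=\min\Big(1,\frac{2\sqrt{A2^i}}{\theta_i}\Delta\Big),\qquad S_W=(1-\chi)y_W+\chi S_{W_I}.
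$$
This map takes values in the convex hull of $W$. It is continuous because $\chi=0$ at ties. Moreover,
$$
\operatorname{Lip}(S_W)\le\max_k\operatorname{Lip}(S_{W_k})+R2^{-(i-1)}\cdot\frac{4\sqrt{A2^i}}{\theta_i}.
$$
The last term is at most $CR\sqrt A\,2^{-i/4}/\theta$. Summing over $i$ bounds the Lipschitz constant of $S=S_{\mathcal C}$.

The indices $I$ select each leaf $W$ with probability $\nu(W)$. By (5), with probability at least $1-\sum_i\theta_i\ge1-\theta$, we have $\chi=1$ along the whole selected branch. In that case $S=y_W$. Drawing a point from $\nu(\cdot\mid W)$ gives the required coupling. ∎

### A.4 Turning a random path into a generator

**Lemma 4.** *Let $\eta$ have scale $\lambda$, let $0<t_0\le1$, and let $V\ge8\lambda/t_0$ be positive. Let $x$ be a random $V$-Lipschitz path with $x(0)\sim\eta$. For all $\varepsilon\in(0,\frac12]$ and $s>0$, there is a generator $G$ with*
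$$
\operatorname{Lip}(G)\le CV\sqrt{p\log(1/\varepsilon)},\qquad d_s(Q_{x,t_0},P_G)\le\varepsilon .
$$

The Lipschitz bound does not depend on $s$.

**Proof.** Fix $\theta\le1/4$ with $1/\theta$ an integer. We obtain error $C\theta$ with Lipschitz constant $CV\sqrt{p\log(1/\theta)}$, which suffices.

With $H$ as in Definition 2, put
$$
F(y)=H\big(2\operatorname{dist}(y_1,\mathbb Z),\dots,2\operatorname{dist}(y_p,\mathbb Z)\big).
$$
This map is $\mathbb Z^p$-periodic and $2\lambda$-Lipschitz for the sup norm. If $U$ is uniform on the unit cube, then $F(U+y)\sim\eta$ for every $y$. Enlarging the probability space, we may write $x(0)=F(\zeta)$ with $\zeta$ uniform on $[0,1)^p$.

*Step 1: a finite skeleton.* Let $n=\lceil\theta^{-1}\log(1/\theta)\rceil$ and $T=n\theta$. Round $\zeta$ down to $\zeta^\circ\in\theta^2\mathbb Z^p$, and put $a_0=F(\zeta^\circ)$.

Until time $T$, the path stays within $V(T+1)$ of $F(0)$. Fix a $V\theta^2$-net of this ball with at most $\theta^{-Cp}$ points. For $1\le j\le n$, let $a_j$ be a net point nearest to $x(j\theta)$. Then $|a_j-x(j\theta)|\le V\theta^2$ for all $0\le j\le n$. We call $\omega=(\zeta^\circ,a_1,\dots,a_n)$ the *skeleton*.

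For $0\le t\le T$, define
$$
\tilde x(t)=x(t)+\sum_{j=0}^n\Big(1-\frac{|t-j\theta|}{\theta^2}\Big)_+\big(a_j-x(j\theta)\big),
$$
and put $\tilde x(t)=a_n$ afterwards. The tent functions do not overlap, so $\tilde x$ is $2V$-Lipschitz and $\tilde x(j\theta)=a_j$. It differs from $x$ only after time $T$ or within $\theta^2$ of a multiple of $\theta$. Hence $\Pr(\tilde x(\tau)\ne x(\tau))\le C\theta$.

*Step 2: the pieces between skeleton points.* Let $\mathcal C(a,b)$ be the set of $2V$-Lipschitz paths on $[0,\theta]$ from $a$ to $b$, with the sup norm. It is compact and convex, and it satisfies the hypothesis of Lemma 3 with $R=4V\theta$ and $A=4p$.

To check this, let $\rho=R2^{-i}$ and divide $[0,\theta]$ into $2^{i+1}$ equal intervals. A path moves at most $\rho/4$ on each. Approximate its values at the successive endpoints within $\rho/4$. Each value lies within $\rho/2$ of the previous approximation, so $5^p$ choices suffice at each step. Two paths with the same approximations are within $\rho$ of each other.

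Let $\nu_{j,a,b}$ be the conditional law of the piece $\tilde x((j-1)\theta+\cdot)$ given $(a_{j-1},a_j)=(a,b)$. We condition only on these two endpoints, and not on the rest of the skeleton. Lemma 3 gives maps $S_{j,a,b}$ into $\mathcal C(a,b)$ with
$$
\operatorname{Lip}(S_{j,a,b})\le CV\sqrt p,\qquad d_s(\nu_{j,a,b},P_{S_{j,a,b}})\le\theta .
$$
There are finitely many of these maps, so we may take them to share one latent vector $z^3$.

*Step 3: paths with a common starting point.* Let $z=(z^1,z^2,z^3)$ be standard Gaussian, with $z^1,z^2\in\mathbb R^p$. Apply the normal distribution function $\Phi$ coordinatewise to obtain $U=\Phi(z^1)$ and $U'=\Phi(z^2)$.

Fix a skeleton $\omega$ of positive probability, and put $\xi=\zeta^\circ+\theta^2U'$. Let $y(t)$ be the piecewise linear path through
$$
U,\quad U+\xi,\quad\xi,\quad\zeta^\circ\qquad\text{at times}\qquad0,\quad t_0/2,\quad(1-\theta)t_0,\quad t_0 .
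$$
Define
$$
\Gamma_\omega(t;z)=
\begin{cases}
F(y(t)),&0\le t\le t_0,\\
S_{j,a_{j-1},a_j}(z^3)(t'),&t=t_0+(j-1)\theta+t',\ \ 0\le t'\le\theta,\ \ 1\le j\le n,\\
a_n,&t\ge t_0+T.
\end{cases}
$$
The pieces agree at their endpoints, and $|y'|_\infty\le4/t_0$. Thus $\Gamma_\omega$ is $2V$-Lipschitz in $t$ and $CV\sqrt p$-Lipschitz in $z$. Its starting point $F(U)$ does not depend on $\omega$.

Now draw $\omega$ from its law in Step 1, independently of $z$ and $\tau$. Then $U$ and $\xi$ are independent and uniform. For $t\le(1-\theta)t_0$, the point $y(t)$ is one of them plus a multiple of the other, so $\Gamma_\omega(t;z)\sim\eta$. On each of the $n$ intervals after $t_0$, Step 2 couples $\Gamma_\omega$ with the corresponding piece of $\tilde x$, within distance $s$ except with probability $\theta$. Since $\tau$ is memoryless,
$$
d_s\big(Q_{x,t_0},\operatorname{law}\Gamma_\omega(\tau;z)\big)\le C\theta.\tag{6}
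$$

*Step 4: few skeletons suffice.* The law of $\Gamma_\omega(\tau;z)$ depends on the law of $\omega$ only through the marginals of $\zeta^\circ$ and of the pairs $(a_{j-1},a_j)$. These are given by at most $\theta^{-Cp}$ linear functionals. By Carathéodory's theorem, some law on at most $\theta^{-Cp}+1$ of the skeletons has the same marginals.

Round its weights to multiples of $1/N$, at a TV cost of at most $\theta$. This is possible with $2\le N\le\theta^{-C'p}$. We obtain a list $\omega_1,\dots,\omega_N$, with repetitions allowed, such that (6) still holds when $\omega$ is drawn uniformly from the list.

*Step 5: choosing the skeleton and the time together.* Let $g\sim\mathcal N(0,I_N)$ be independent of $z$. The variables $E_i=-\log(1-\Phi(g_i))$ are independent exponentials with mean one. The index of the largest is uniform. Its lead over the second largest is exponential with mean one, and is independent of the index.

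Put $b=\log(N/\theta)$ and $E_i'=\min(E_i,b)$. With probability at least $1-\theta$, no variable is truncated. The standard bounds $\varphi(r)/(1-\Phi(r))\le1+r_+$ for all $r$, and $1-\Phi(r)\le e^{-r^2/2}$ for $r\ge0$, show that $E_i'$ is a $(1+\sqrt{2b})$-Lipschitz function of $g_i$.

On the closed convex set $\{g_i\ge g_l\text{ for all }l\}$, define
$$
G(g,z)=\Gamma_{\omega_i}\Big(E_i'-\max_{l\ne i}E_l'\,;\,z\Big).
$$
Where two of these sets meet, the time argument is zero and both definitions equal $F(U)$. So $G$ is well defined and continuous. On each set, and therefore globally, its Lipschitz constant is at most
$$
4V(1+\sqrt{2b})+CV\sqrt p\le CV\sqrt{p\log(1/\theta)}.
$$
Without truncation, its law would be exactly that of $\Gamma_\omega(\tau;z)$ in Step 4. Hence $d_s(Q_{x,t_0},P_G)\le C\theta$. ∎

### A.5 Upper bounds and rates

**Proof of Theorem 4 ii) and Theorem 1 ii).** Let $S$ be a maximal set of classes with $b_{jk}(\Lambda)>r_M(\Lambda)$ for all distinct $j,k\in S$. Then $1\le|S|\le M$. For every class $j$ there is $k\in S$ with $b_{kj}(\Lambda)\le r_M(\Lambda)$, where we take $k=j$ if $j\in S$.

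Put $\Lambda'=2\Lambda/m$, and let $v\in\mathcal T_{\Lambda'}\subset\mathcal T_\Lambda$. Choose $j$ with $P_j[v]\le P[v]$, and then $k\in S$ as above. This gives
$$
P_k[v]\le P[v]+\Lambda P[|\nabla v|]+r_M(\Lambda).
$$
The function $d\eta_k/dP_k-1$ has $P_k$-mean zero and absolute value at most $w_k/m$. Therefore
$$
\eta_k[v]-P_k[v]\le\frac{w_k}m\operatorname{dev}_{P_k}(v)\le\frac\Lambda mP[|\nabla v|]+\frac{B(\Lambda)}m .
$$
Add the two bounds. It follows that Lemma 2, applied to $(\eta_k)_{k\in S}$ and $\Lambda'$, has $D\le r_M(\Lambda)+B(\Lambda)/m$.

Apply Lemma 4 to each resulting path, with $t_0=m/2$ and $V=4\Lambda/m\ge8\lambda/t_0$. Mix the generators with the weights $\pi_k$. For every $s>0$, this gives an ensemble with the stated Lipschitz constant and $d_s$-error at most $D+\varepsilon$. This proves Theorem 4 ii). Theorem 1 ii) is the case $K=M=1$. ∎

**Proof of Corollary 1.** Taking $\varepsilon=\Lambda^{-a-1}$ gives
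$$
\mathcal E_1\big(C'\Lambda\sqrt{\log\Lambda}\big)\le\beta_P(\Lambda)/m+\Lambda^{-a-1}
$$
for large $\Lambda$, where $C'$ depends on $P$ and $a$. Together with Theorem 1 i), this proves the equivalence. For the last claim, fix $\Lambda\ge8\lambda$ with $\beta_P(\Lambda)=0$ and vary $\varepsilon$. ∎

**Proof of Theorem 5.** A ball of radius $R$ satisfies the hypothesis of Lemma 3 with diameter $2R$ and $A=2p$. This gives the upper bound.

For the lower bound, take the compact sets as the classes, and let $j,k$ be as in Lemma 1. For $L\ge1$ and some $c=c(P)>0$, there is $u\in\mathcal T_{2L}$ that equals $c/L$ near class $j$ and $0$ near the other classes. The deviation and gradient terms in Lemma 1 vanish, so $c/L\le(4M/w)\mathcal E_M(L)$. ∎

**Proof of Corollary 2.** Constants in this proof depend on the data. The case $\kappa=\infty$ follows from Theorem 5, so let $\kappa<\infty$.

Each class has a patch, given by a small cube inside its simplex. Each class satisfies Cheeger's inequality, by the $L^1$ Poincaré inequality on a simplex. Hence $B(\Lambda)=0$ for large $\Lambda$. By Theorem 4, it suffices to show that for large $\Lambda$ we have $r_M(\Lambda)=0$ if $\kappa=1$, and $r_M(\Lambda)\asymp\Lambda^{-\kappa/(\kappa-1)}$ otherwise. In the second case we then take $\varepsilon=\Lambda^{-2}$.

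*Upper bound.* Let $\sigma'$ be a face of $\sigma_j$ with codimension $e$, where $1\le e\le\kappa$. A uniform point of $\sigma_j$ can be written as $(1-R)Y+RZ$ with $R,Y,Z$ independent. Here $Y$ is uniform on $\sigma'$, $Z$ is uniform on the opposite face, and $R$ has density $f(t)\propto t^{e-1}(1-t)^{\dim\sigma'}$. In particular, $\Pr(R>t)\le Ct^{1-\kappa}f(t)$.

Let $u\in\mathcal T_\Lambda$ and $0<r\le1$. Integrate the derivative of $u\circ\Psi$ along $t\mapsto(1-t)Y+tZ$ from $0$ to $R$, treating $t<r$ and $t\ge r$ separately. This shows that the averages of $u\circ\Psi$ over $\sigma_j$ and over $\sigma'$ differ by at most
$$
Cr/\Lambda+Cr^{1-\kappa}P[|\nabla u|].\tag{7}
$$
By the Poincaré inequality, the average over $\sigma_j$ differs from $P_j[u]$ by at most $CP[|\nabla u|]$. Summing along a path in the graph, we find that (7) also bounds $|P_j[u]-P_k[u]|$ whenever $j,k$ lie in the same component. Any $M+1$ classes contain such a pair. If $\kappa=1$, let $r\to0$. Otherwise take $r=(C/\Lambda)^{1/(\kappa-1)}$.

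*Lower bound.* Let $\kappa>1$. The graph with threshold $\kappa-1$ has more than $M$ components. For small $r$, delete from each $\sigma_k$ the $r$-neighborhood of its faces of codimension at least $\kappa$. This removes mass $O(r^\kappa)$ from each class.

If two simplices intersect, then any $x\in\sigma_j$ and $y\in\sigma_k$ lie within $C|x-y|$ of $\sigma_j\cap\sigma_k$. For classes in different components, this face has codimension at least $\kappa$ in one of them. The remaining parts of different components are therefore at distance at least $cr$, also after applying $\Psi$.

Mollifying a truncated distance function gives $u\in\mathcal T_\Lambda$ with values in $[0,c'r/\Lambda]$. It equals $c'r/\Lambda$ near the remaining part of one component and $0$ near the remaining parts of the others. For $j,k$ in different components we obtain
$$
b_{jk}(\Lambda)\ge\frac{c'r}{2\Lambda}-Cr^\kappa .
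$$
Take $r$ to be a small multiple of $\Lambda^{-1/(\kappa-1)}$, and choose $M+1$ classes from different components. ∎

### A.6 Sharpness

**Proof of Theorem 2.** A maximal $\varepsilon$-separated set of unit vectors $e_1,\dots,e_N$ has $N\ge\varepsilon^{1-p}\ge16$. Let $P$ put mass $1/2$ at the origin and spread mass $1/2$ uniformly over the segments $[0,e_i]$. The atom is the required patch. Integrating along the segments gives $P[|u-u(0)|]\le P[|\nabla u|]$, so $\beta_P(1)=0$.

Fix smooth functions $f,\chi$ with values in $[0,1]$. Let $f=0$ on $[0,\frac14]$ and $f=1$ on $[\frac12,\infty)$. Let $\chi=1$ on $[0,\frac14]$ and $\chi=0$ on $[\frac13,\infty)$. The functions
$$
u_i(x)=f(|x|)\,\chi\Big(\frac1\varepsilon\Big|\frac x{|x|}-e_i\Big|\Big)
$$
have disjoint supports, and $P[u_i]\ge1/(4N)$. Their gradients are at most $C/\varepsilon$ everywhere, and at most $C$ on the support of $P$.

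Gaussian isoperimetry [24] implies that a set of measure $a\le1/2$ has Gaussian perimeter at least $ca\sqrt{\log(1/a)}$. Let $G$ be $L$-Lipschitz. At least $N/2$ indices satisfy $P_G(u_i>0)\le N^{-1/2}$. Let $u$ be the sum of the corresponding $u_i$. Applying the coarea formula to each $u_i\circ G$ and summing gives
$$
c\sqrt{\log N}\,P_G[u]\le L\,P_G[|\nabla u|].
$$
There are finitely many possible functions $u$, so (1) applies to them uniformly. If $\mathcal E_1(L)\le\varepsilon$, we obtain $c\sqrt{\log N}\,(\frac18-\varepsilon)\le2CL$, as required. ∎

**Proof of Theorem 3.** Let $n_j=(2j+1)^2$ and $\ell_j=1/(n_1\cdots n_j)$. Start from the unit square. At step $j$, divide each remaining square into $n_j\times n_j$ equal squares and delete the interior of the central one. The limit $\mathcal X$ is compact and connected, and it has positive area. Let $P$ be uniform on $\mathcal X$.

Mackay, Tyson and Wildrick [25] proved that such a carpet, with its natural measure, supports a $1$-Poincaré inequality if and only if $\sum_j1/n_j<\infty$. Applied to a ball containing $\mathcal X$, this gives $\operatorname{dev}_P(u)\le CP[|\nabla u|]$. So $P$ has no bottleneck.

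Fix $M$ and let $L$ be large. Let $j$ be least with $\ell_j\le c_0/(ML)$, where $c_0$ is a small absolute constant. Put $r=\ell_j$ and $\rho=\ell_{j+1}$. Since $j=O(\log L)$, both are $L^{-1-o(1)}$.

In every cell of the grid $r\mathbb Z^2$, the open central square of side $\rho$ misses $\mathcal X$. Let $W$ be the union of the concentric open squares of side $\rho/2$. Suppose that $\mathcal E_M(L)<\varepsilon\le r^2$. Take an ensemble $Q$ with $d_{\rho/4}(P,Q)<\varepsilon$, and let $G$ be a member of largest weight. Since $P_G\le MQ$,
$$
P_G(W)\le M\varepsilon,\qquad P_G(D_y)\le CMr^2\quad(y\in r\mathbb Z^2),\tag{8}
$$
where $D_y$ is the disc of radius $3r$ around $y$.

*A random complex.* Let $z_1,\dots,z_n$ be independent latent vectors, with $n\ge4$ even. Let $Y$ be the set of unit vectors in $[0,\infty)^n$ with at most three nonzero coordinates. It is the $2$-skeleton of a simplex, so it is simply connected. Put $Z(a)=\sum_ia_iz_i$, and let $h=G\circ Z$ on $Y$.

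For each $a$, the point $Z(a)$ and the derivatives of $Z$ in orthonormal tangent directions are independent standard Gaussians. Almost surely $G$ is differentiable at $Z(a)$, and its derivative has Hilbert–Schmidt norm at most $\sqrt2L$. Conditionally on $Z(a)$, the expected speed of $h$ along an edge is therefore at most $\sqrt2L$. Its expected Jacobian on a triangle is at most $2L^2$.

*The image avoids a puncture in every cell.* Choose a uniform point in one square of $W$, and let $\Pi$ be the set of its translates by $r\mathbb Z^2$. By the area formula and (8),
$$
\Pr\big(h(Y)\cap\Pi\ne\emptyset\big)\le\frac4{\rho^2}\,\mathbb E\int_{h^{-1}(W)}|\operatorname{Jac}h|\le\frac{Cn^3L^2M\varepsilon}{\rho^2}.\tag{9}
$$

*No point is near half of the edges.* Let $q_y$ be the probability that the image of a given edge comes within $2r$ of $y\in r\mathbb Z^2$. Such an edge either starts in $D_y$ or has length at least $r$ inside $D_y$. Hence $q_y\le C(1+L/r)P_G(D_y)$. By (8) and the choice of $c_0$, we have $q_y\le1/8$. The discs have bounded overlap, so also $\sum_yq_y\le CL/r$.

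Let $f_y$ be the fraction of the $\binom n2$ edges whose images come within $2r$ of $y$. It is an average, over perfect matchings, of means of $n/2$ independent indicators. By Jensen's inequality, the binomial Chernoff bound applies to it, so $\Pr(f_y\ge\frac12)\le(4q_y)^{n/4}$. For a suitable $n=O(\log L)$, it follows that
$$
\Pr\big(f_y\ge\tfrac12\text{ for some }y\big)\le\frac{CL}r\,2^{-n/4}<\frac12.\tag{10}
$$

*One of the events in (9) and (10) must occur.* Suppose that $h(Y)$ misses $\Pi$. Project each cell radially from its puncture onto its boundary. This turns $h$ into a continuous map to the grid graph, and it moves each point by at most $\sqrt2r$. Since $Y$ is simply connected, the new map lifts to the universal cover of the graph, which is a tree.

Any $n$ points in a tree have a median, that is, a point $o$ such that each component of its complement contains at most $n/2$ of them. Take a median of the lifted vertices. At least half of the lifted edges pass through $o$. If $y$ is a lattice point nearest to the projection of $o$, then the images of these edges under $h$ come within $(\sqrt2+\frac12)r<2r$ of $y$. Thus $f_y\ge\frac12$.

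The right side of (9) must therefore exceed $1/2$. We conclude that
$$
\mathcal E_M(L)\ge\min\Big(r^2,\frac{c\rho^2}{Mn^3L^2}\Big)=L^{-4-o(1)}.\qquad∎
$$
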